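# The Model-Size Scaling Law of Random ReLU Classifiers via Boundary Geometry

Claude

*Autonomous unpublished manuscript*

## Abstract

Our main goal is to derive the exponent of a model-size scaling law for classification from the geometry of the data. We consider a smooth decision boundary on a $d$-dimensional manifold and a network with $n$ random ReLU neurons. For boundaries that are in general position and are crossed by every neuron, we prove that the best test error and the best cross-entropy both equal

$$n^{-\alpha},\qquad \alpha=\frac12+\frac{3}{2(d-1)},$$

up to logarithmic factors. The lower bound holds for each such task and all output weights, and it survives small adversarial movements of the hidden weights. We also locate the interpolation threshold at $n^{1+\alpha+o(1)}$ samples. At this threshold, every interpolating algorithm has the exponent $\alpha$.

As a second contribution, we show that the loss function changes the exponent. Least squares on the labels, with the same neurons and unlimited data, has exponent at most $(3d+1)/(d(d-1))$. It therefore suffers from the curse of dimensionality, while cross-entropy does not.

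## 1 Introduction

The test error of a neural classifier often falls as a power of its number of parameters $W$. A theory of this law should compute the exponent from the data and the architecture. It should also say when the learning method matters.

The paper *Model-Size Scaling Laws for Classification Networks via Manifold Geometry and Box-Model Dimension*, cited below as [BM], raises these questions for semi-algebraic boundaries on a data manifold. It bounds the error by the covering radius of the network's regions, and calls the growth rate of $W$ against the inverse radius the *box-model dimension*. It gives no lower bound, and it estimates the exponent by fitting. It conjectures that the learning algorithm has little influence on this dimension once the network interpolates.

We determine the exponent for networks with one random hidden layer, which are the standard theoretical model of scaling in width. We prove three results.

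1. **The scaling law** (Theorem 1). The optimal error and cross-entropy are $W^{-\alpha+o(1)}$.
2. **The interpolation threshold** (Theorem 2). The network can fit $W^{1+\alpha+o(1)}$ samples and no more. At that sample size, all interpolating algorithms share the exponent $\alpha$. For this architecture, this proves the conjecture of [BM] when it is read as a statement about the error exponent.
3. **The role of the loss** (Theorem 3). Least squares has exponent $O(1/d)$.

The value of $\alpha$ has a simple explanation. Sampling $n$ neurons produces noise of size $n^{-1/2}$. A classifier needs to cancel this noise only on the boundary. Its $n$ output weights can do so down to the length $s=n^{-1/(d-1)}$. The part of a ReLU that lies below this length has $L^2$ norm $s^{3/2}$, which leaves $n^{-1/2}s^{3/2}$.

The main difficulty is to show that nothing better is possible. Classification prescribes only a sign, so the network may approximate any function that vanishes on the boundary, using weights of any size. We use a compression argument. Too much cancellation on the boundary would yield a short description of a small set containing many of the neurons, and independent neurons admit no such description.

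Section 2 reviews earlier work. Section 3 states the assumptions and the geometric lemmas. Section 4 derives the scaling law and the threshold, and Section 5 treats the square loss. Section 6 discusses limitations and examples, and Section 7 concludes. The two longer proofs are in the appendices.

## 2 Related works

Power laws in model size were measured by Hestness et al. (2017) and Kaplan et al. (2020). Sharma and Kaplan (2022) and Bahri et al. (2024) relate them to the dimension of the data manifold. Maloney et al. (2022) and Lin et al. (2024) derive them for regression from an assumed power-law spectrum. Tsiolis et al. (2026) and Chen et al. (2026) obtain scaling laws for linear softmax classifiers.

For regression on a $d$-dimensional domain, the ReLU rate $n^{-1/2-3/(2d)}$ appears in Bach (2017). It goes back to the approximation of zonoids by zonotopes (Bourgain et al., 1989; Matoušek, 1996), where the number $\alpha$ also occurs. Liu et al. (2025) attain the regression rate with fixed or random neurons. Mao and Xu (2025) prove a matching $L^2$ lower bound on the sphere for well-separated neurons, and Liu et al. (2026) study bounded domains.

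We share with Mao and Xu the idea of bounding the output weights by the high frequencies of the network. Their proof uses diagonal dominance of a Gram matrix. Classification error requires an $L^1$ estimate on the boundary alone, where we control only the squares of the off-diagonal entries.

For classification, Caragea et al. (2023) obtain dimension-free upper bounds for Barron boundaries using freely chosen neurons. Cover (1965) shows that $n$ features in general position separate about $2n$ randomly labelled points. Dirksen et al. (2022) give sufficient widths for random networks to separate classes that lie a positive distance apart. To our knowledge, neither the error exponent nor the interpolation threshold was known for random ReLU networks when the classes meet along a boundary.

Our upper bound uses Monte Carlo integration with control variates (Portier and Segers, 2019). Our lower bound uses Maurey's sampling method (Pisier, 1981), in the spirit of its use for restricted isometries by Rudelson and Vershynin (2008).

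## 3 Boundary geometry, random neurons, and classification error

### 3.1 Assumptions and notation

Let $\mathbb S$ be the unit sphere of $\mathbb R^D$, with uniform probability measure $\tau$. The data lie on a compact, smooth, semi-algebraic submanifold $\mathcal X\subset\mathbb S$ without boundary. It has dimension $d\ge3$ and contains no antipodal pair. The data density is bounded above and below by positive constants.

The label is $y=\operatorname{sign}f$, where $f$ is smooth and has $0$ as a regular value. The decision boundary $\Sigma=f^{-1}(0)$ is nonempty and semi-algebraic. We write $m=d-1$ for its dimension. On a fixed tube around $\Sigma$ we use normal coordinates $(x,t)\in\Sigma\times(-t_0,t_0)$, oriented so that $y=\operatorname{sign}t$.

Put $\phi_\theta(x)=\max(\theta\cdot x,0)$, and draw $\theta_1,\dots,\theta_n$ independently from $\tau$. A network is a function

$$F=\sum_{i=1}^n a_i\phi_{w_i},\qquad a\in\mathbb R^n,\quad w_i\in\mathbb S .$$

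It has $W=(D+1)n$ parameters. We consider two classes:

- $\mathcal F_n$, in which $w_i=\theta_i$;
- $\mathcal F_n^+$, in which $|w_i-\theta_i|\le n^{-1/m}(\log n)^{-3}$.

For $d\ge4$, the second class allows more than the $n^{-1/2}$ movement characteristic of lazy training (Chizat et al., 2019). The test error and the cross-entropy are

$$R(F)=\mathbb P(yF\le0),\qquad \mathcal L(F)=\mathbb E\log_2(1+e^{-yF})\ \ge R(F).$$

Constants $c,C>0$ may depend on the task, on $D$ and on a fixed $\epsilon$, but not on $n$. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$.

Only the lower bounds use the next two assumptions.

**Assumption (crossing):** For every $\theta\in\mathbb S$, the function $x\mapsto\theta\cdot x$ has a zero on $\Sigma$ at which its gradient along $\Sigma$ is nonzero.

**Assumption (general position):** Any $2d-1$ distinct points of $\Sigma$ are linearly independent.

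The first is a centering condition. It holds if $\Sigma$ is connected, lies in no closed hemisphere, and is tangent to each hyperplane through the origin at only finitely many points. The second is generic in high ambient dimension. Section 6.1 shows that every task has embeddings that satisfy both. Some assumption is needed, since a flat boundary can be learned by a linear classifier.

### 3.2 A single neuron at a given scale

Let $Y$ be $\Sigma$ or $\mathcal X$, and let $k=\dim Y$. Let $K_\theta$ be the boundary in $Y$ of $\{\theta\cdot x>0\}$. These sets are semi-algebraic, of bounded complexity and of dimension at most $k-1$. By Yomdin and Comte (2004, Corollary 5.7), for $s\le r$,

$$K_\theta\cap B(x,r)\ \text{ is covered by } C(r/s)^{k-1}\text{ balls of radius }s. \tag{1}$$

In particular, the $s$-neighborhood of $K_\theta$ in $Y$ has volume at most $Cs$. Write $H_Y$ for the Sobolev space $H^{(k+3)/2}(Y)$, and put $Tb=\int b(\theta)\phi_\theta\,d\tau(\theta)$.

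**Lemma 1.** *(i) The map $T:L^2(\tau)\to H_Y$ is bounded and has a bounded right inverse. Every smooth function on $Y$ equals $Tb$ for some bounded $b$.*

*(ii) For small $s$, we can write $\phi_\theta=g_\theta+r_\theta$ on $Y$, where*

$$\|g_\theta\|_{H_Y}^2\le Cs^{-k},\qquad |r_\theta|\le Cs,\qquad \operatorname{Lip}r_\theta\le C,$$

*and $r_\theta$ vanishes outside the $s$-neighborhood of $K_\theta$.*

*Proof.* (i) The operator $T$ multiplies spherical harmonics of even degree $j$ by a number of magnitude $\asymp(1+j)^{-(D+2)/2}$. It annihilates those of odd degree $j\ge3$ (Bach, 2017, Appendix D). Thus $T$ maps boundedly into $H^{(D+2)/2}(\mathbb S)$. On even functions it is invertible, and its inverse preserves smoothness.

By the trace theorem, restriction from this space to $H_Y$ is bounded and has a bounded right inverse. Since $Y\cap(-Y)=\emptyset$, an extension can be cut off near $Y$ and then made even.

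(ii) Mollify the indicator of $\{\theta\cdot x>0\}$ on $Y$ at radius $s$, and multiply by $\theta\cdot x$ to obtain $g_\theta$. Its derivatives of order $j$ are $O(s^{1-j})$ within distance $s$ of $K_\theta$, and $O(1)$ elsewhere. This gives the claims about $r_\theta$. It also gives $\|g_\theta\|_{H^j}^2\le Cs^{3-2j}$ for integers $j\ge2$. Interpolate to $j=(k+3)/2$. ∎

### 3.3 How closely a network can follow the boundary

The next lemma constructs a network that nearly vanishes on $\Sigma$ and has a definite slope across it. The proof is in Appendix A.

**Lemma 2.** *Fix $0<\epsilon<1$ and let $0\le M\le n^{1-\epsilon}$. Let $z_1,\dots,z_M$ be i.i.d. points of $\Sigma$ with density at most $C$, independent of the neurons. W.h.p. some $F\in\mathcal F_n$ satisfies:*

*(i) $F(z_j)=0$ for every $j$, and $\sup_\Sigma|F|\le Cn^{-\alpha}\log^2n$;*

*(ii) $F(x,t)-ct$ is increasing in $t$ on the tube, and $yF\ge c$ outside the tube.*

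The converse is our main estimate. The proof is in Appendix B.

**Lemma 3.** *Under the two assumptions, w.h.p. the following hold.*

*(i) Every $F\in\mathcal F_n^+$ satisfies $\|a\|_1\le n^{\alpha}(\log n)^6\,\|F\|_{L^1(\Sigma)}$.*

*(ii) Every $F\in\mathcal F_n$ satisfies $\|a\|_2\le n^{2/m}(\log n)^7\,\|F\|_{L^1(\Sigma)}$.*

## 4 From boundary geometry to scaling laws

### 4.1 The scaling law with respect to network size

**Theorem 1.** *Let $\alpha=\frac12+\frac3{2(d-1)}$. Under the two assumptions, w.h.p.*

$$\frac{c\,n^{-\alpha}}{\log^6 n}\ \le\ \inf_{F\in\mathcal F_n^+}R(F)\ \le\ \inf_{F\in\mathcal F_n}\mathcal L(F)\ \le\ Cn^{-\alpha}\log^2n .$$

*The upper bound needs neither assumption.*

*Proof.* Take $F$ from Lemma 2 with $M=0$, and let $\varepsilon_n=Cn^{-\alpha}\log^2n$. On the tube, $yF\ge c|t|-\varepsilon_n$. Hence

$$\mathcal L(F/\varepsilon_n)\le C\int_0^\infty\log_2\big(1+e^{1-ct/\varepsilon_n}\big)\,dt+Ce^{-c/\varepsilon_n}\le C\varepsilon_n .$$

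For the lower bound, let $F\in\mathcal F_n^+$. We may assume $a\ne0$. Both $|F|$ and the Lipschitz constant of $F$ are at most $\|a\|_1$. So $F(x,t)$ keeps one sign for $|t|<\min(t_0,|F(x,0)|/\|a\|_1)$, and that sign is wrong on one side of $\Sigma$. Therefore

$$R(F)\ge c\,\|F\|_{L^1(\Sigma)}/\|a\|_1 .$$

Apply Lemma 3(i). ∎

Minimizing $\mathcal L$ over $\mathcal F_n$ is a convex problem. By Theorem 1, any solution within a constant factor of the optimum has both loss and error $W^{-\alpha}$, up to logarithms.

### 4.2 The interpolation threshold

Draw $N$ labelled samples, independently of each other and of the neurons. A network *interpolates* if $yF>0$ at every sample. Note that $1+\alpha=\frac{3d}{2(d-1)}$.

**Theorem 2.** *Fix $0<\epsilon<1/2$. Under the two assumptions, each of the following holds w.h.p.*

*(i) If $N\le n^{1+\alpha-\epsilon}$, some network in $\mathcal F_n$ interpolates. This part needs neither assumption.*

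*(ii) If $N\ge n^{1+\alpha+\epsilon}$, no network in $\mathcal F_n^+$ interpolates.*

*(iii) If $N=\lfloor n^{1+\alpha-\epsilon}\rfloor$, every interpolating $F\in\mathcal F_n^+$ satisfies $n^{-\alpha-\epsilon}\le R(F)\le n^{-\alpha+2\epsilon}$.*

*Proof.* (i) Call a sample *close* if it lies in the tube with $|t|\le n^{-\alpha}\log^3n$. By Markov's inequality, w.h.p. at most $n^{1-\epsilon/2}$ samples are close. Given their number, their projections to $\Sigma$ are i.i.d. with bounded density. Apply Lemma 2 to these projections.

At a close sample, $F(x,0)=0$, so $yF\ge c|t|>0$. At any other sample in the tube, $yF\ge c|t|-Cn^{-\alpha}\log^2n>0$. Outside the tube, $yF\ge c$.

(ii) and (iii). Networks with one hidden layer and $O(n)$ parameters have VC dimension $O(n\log n)$ (Bartlett et al., 2019). By the bound for consistent classifiers (Blumer et al., 1989), w.h.p. every interpolating network satisfies

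$$R(F)\le \frac{Cn\log n\,\log N}{N}.$$

Combine this with the lower bound of Theorem 1. ∎

Part (iii) covers the perceptron algorithm, the maximum-margin classifier, and any other rule that selects an interpolating network in $\mathcal F_n^+$.

**Comparison with the covering radius.** W.h.p. the linear regions of a network in $\mathcal F_n$ have diameter $O(\log n/n)$ (Jacques et al., 2013). Some region has diameter at least $c/n$, because a fixed semi-algebraic arc is cut into $O(n)$ pieces. The box-model dimension of these regions is therefore $1$ for every $d$.

The error exponent equals $1$ only when $d=4$. For $d\ge5$, the error is polynomially larger than the covering radius. This does not contradict the bound of [BM] for interpolating networks, which assumes a training point in every region. It shows that such a training set cannot be interpolated here.

## 5 Dependence on the loss function

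The square loss asks the network to reproduce the jump of the label. This forces large output weights, and Lemma 3 turns large weights into a displaced boundary.

We use the following form of the inequality of Rudelson (1999); see Oliveira (2010). If $v_1,\dots,v_n$ are i.i.d. vectors in a Hilbert space with $\|v_i\|\le B$, then

$$\mathbb E\Big\|\sum_i v_i\otimes v_i\Big\|\le C\big(n\|\mathbb E\,v_1\otimes v_1\|+B^2\log (2n)\big). \tag{2}$$

**Theorem 3.** *Let $F$ minimize $\mathbb E(F-y)^2$ over $\mathcal F_n$. Under the two assumptions, w.h.p.*

$$R(F)\ge n^{-\beta}(\log n)^{-C},\qquad \beta=\frac4{d-1}-\frac1d .$$

*We have $\beta<\alpha$ for all $d\ge5$, and $\beta\to0$ as $d\to\infty$.*

*Proof.* Function norms are taken on $\mathcal X$ unless marked otherwise. Let $y_\sigma$ be the label mollified at radius $\sigma$. Then $\|y-y_\sigma\|_2^2\le C\sigma$, and $\|y_\sigma\|_{H^j}^2\le C\sigma^{1-2j}$ for real $j\ge1$.

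**Step 1: the square loss is small.** Let $\sigma=(\log^2n/n)^{1/d}$, and use Lemma 1(ii) at scale $\sigma$. Split the neurons into $J=\lceil3\log n\rceil$ nearly equal batches, with empirical measures $\tau_0,\dots,\tau_{J-1}$.

Start from $f_0=y_\sigma$. Given $f_j$, write $f_j=Tb_j$ with $\|b_j\|_2\le C\|f_j\|_{H_{\mathcal X}}$, and set

$$f_{j+1}=\int b_jg_\theta\,d(\tau-\tau_j),\qquad E_j=\int b_jr_\theta\,d(\tau-\tau_j).$$

Then $f_j-f_{j+1}-E_j\in\mathcal F_n$. Batch $j$ is independent of $b_j$, so computing variances gives

$$\mathbb E\|f_{j+1}\|_{H_{\mathcal X}}^2\le\frac{CJ}{n\sigma^{d}}\,\mathbb E\|f_j\|_{H_{\mathcal X}}^2\le e^{-1}\,\mathbb E\|f_j\|_{H_{\mathcal X}}^2,\qquad \mathbb E\|E_j\|_2^2\le\frac{CJ\sigma^3}{n}\,\mathbb E\|f_j\|_{H_{\mathcal X}}^2 .$$

Since $\|f_0\|_{H_{\mathcal X}}^2\le C\sigma^{-d-2}$, we get $\mathbb E\|E_j\|_2^2\le Ce^{-j}\sigma$ and $\mathbb E\|f_J\|_2^2\le C\sigma$. Summing over $j$ shows that the minimizer satisfies $\mathbb E\|F-y\|_2^2\le C\sigma$. Put $h=\sigma\log n$. Then $\|F-y\|_2^2=o(h)$ w.h.p.

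**Step 2: the gradient is large.** For $0<t<t_0$,

$$\int_\Sigma|F(x,t)-F(x,-t)|^2dx\le Ct\|F\|_{H^1}^2 .$$

The labels at these two points differ by $2$. Integrating over $0<t<u$ gives

$$u\le C\|F-y\|_2^2+Cu^2\|F\|_{H^1}^2 .$$

Taking $u=2C\|F-y\|_2^2$ yields $\|F\|_{H^1}^2\ge c/\|F-y\|_2^2\gg1/h$.

**Step 3: the weights control the gradient.** Let $P$ project onto the Laplace eigenfunctions of $\mathcal X$ with eigenvalue above $h^{-2}$. Then

$$\|(I-P)F\|_{H^1}\le Ch^{-1}\|F-y_h\|_2+\|y_h\|_{H^1}\le Ch^{-1/2}.$$

By Step 2, $\|F\|_{H^1}\le2\|PF\|_{H^1}$.

Lemma 1(ii) at scale $h$ gives $\|P\phi_\theta\|_{H^1}^2\le Ch$. Lemma 1(i) gives $\|PTb\|_{H^1}^2\le Ch^{d+1}\|b\|_2^2$. So the second-moment operator of $P\phi_\theta$ in $H^1$ has norm at most $Ch^{d+1}$. By (2) and Markov's inequality, w.h.p.

$$\|F\|_{H^1}^2\le n^{-1/d}(\log n)^C\|a\|_2^2. \tag{3}$$

**Step 4: the boundary is displaced.** For $x\in\Sigma$, let $\ell(x)$ be the misclassified length of the normal segment through $x$. If $\ell(x)<t_0$, then $F(x,\cdot)$ has a zero within distance $\ell(x)$ of $0$. Hence

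$$|F(x,0)|\le C\sqrt{\ell(x)}\,\|F(x,\cdot)\|_{H^1(-t_0,t_0)}.$$

If $\ell(x)\ge t_0$, the same bound follows from the one-dimensional Sobolev inequality. By Cauchy–Schwarz, $\|F\|_{L^1(\Sigma)}^2\le CR(F)\|F\|_{H^1}^2$. Lemma 3(ii) and (3) now give

$$\|a\|_2^2\le n^{4/m-1/d}(\log n)^C\,R(F)\,\|a\|_2^2 .$$

Since $a\neq0$, the theorem follows. ∎

## 6 Limitations and Future Work

Our results concern one hidden layer, noiseless binary labels, and boundaries without corners. They are asymptotic in $n$ for a fixed task. We do not claim that they predict the exponents measured for ResNets or transformers. Deeper networks and larger movements of the hidden weights are not covered.

The crossing assumption excludes neurons that only graze the boundary. Unrestricted biases, which correspond to the lift $x\mapsto(x,1)/|(x,1)|$, produce such neurons. Our upper bounds apply in that case, but our lower bounds do not. Theorem 3 bounds the exponent of least squares without determining it.

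### 6.1 Illustrative examples

The two assumptions restrict only the embedding of a task.

**Proposition 1.** *Let $D\ge(2d-1)(d+1)$. Every pair $(\mathcal X,\Sigma)$ as in Section 3.1 has a smooth semi-algebraic embedding in the unit sphere of $\mathbb R^D$ that has no antipodal pair and satisfies both assumptions.*

*Proof.* Choose $D$ disjoint arcs in $\Sigma$. Take a smooth map $\iota:\mathcal X\to\mathbb R^D$ that winds the $j$th arc twice around the unit circle in coordinates $j$ and $j+1$, with indices modulo $D$. For every $\theta$, the function $\theta\cdot\iota$ has a simple zero inside some arc. By compactness, this persists under $C^1$-small perturbations. We may therefore take $\iota$ to be a generic member of an open set of polynomial maps of large degree.

Let $q=2d-1$. Linear dependence of the values at $q$ given distinct points has codimension $D-q+1>qd$. Failure of $(\iota,d\iota)$ to have rank $d+1$ at a given point has codimension $D-d>d$. For generic $\iota$, neither occurs anywhere. Then $\iota/|\iota|$ is the required embedding. ∎

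The table lists the exponents for several dimensions.

| $d$ | Error exponent $\alpha$ | Threshold exponent $1+\alpha$ | Least-squares exponent |
|---|---|---|---|
| 5 | 0.875 | 1.875 | at most 0.800 |
| 10 | 0.667 | 1.667 | at most 0.345 |
| 40 | 0.538 | 1.538 | at most 0.078 |

## 7 Conclusions

For random ReLU classifiers under our two assumptions, the dimension of the decision boundary determines both the model-size exponent and the interpolation threshold. Cross-entropy minimization attains this exponent, as does every algorithm that interpolates at the threshold. Least squares does not when $d\ge5$. All of these networks have the same linear regions, so the size of those regions alone cannot determine the scaling law.

## A Proof of Lemma 2

In both appendices, $K_\theta$ is taken in $\Sigma$. We use the following Chernoff bound. If $X_j\in[0,1]$ and the sum of their conditional means given the past is at most $\mu$, then

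$$\mathbb P\Big(\sum_jX_j\ge2\mu+u\Big)\le e^{-u}. \tag{4}$$

Let $s=(\log^2n/n)^{1/m}$, and let $Z_0$ be a maximal $s$-separated subset of $\Sigma$. Put

$$Z=Z_0\cup\{z_1,\dots,z_M\},\qquad u_x(\theta)=\phi_\theta(x),\qquad V=\operatorname{span}\{u_z:z\in Z\}\subset L^2(\tau).$$

**Step 1: spacing of the random points.** Join two of the $z_j$ when their distance is at most $2s$. The probability that some component has more than $\kappa$ points is at most $C_\kappa M(Ms^m)^\kappa$. Fix $\kappa$ so that this tends to zero.

Define

$$\delta_j=\min\big(s,\operatorname{dist}(z_j,Z_0\cup\{z_1,\dots,z_{j-1}\})\big),\qquad B=n^{1-\epsilon/3}.$$

Since $m\ge2$, the probability that some $\delta_j<1/B$ is at most $CMnB^{-2}\to0$. We claim that for each fixed $C_1$, w.h.p.

$$\sup_\theta\sum_{j:\ \operatorname{dist}(z_j,K_\theta)\le C_1s}\delta_j^{-1}\le s^{-m}. \tag{5}$$

Let $A$ be the union of the $s$-balls centered at points of $Z_0$ within distance $(C_1+1)s$ of $K_\theta$. It contains every point in the sum. By (1), it consists of at most $Cs^{1-m}$ balls. A semi-algebraic family has finite VC dimension, so only $n^C$ different sets $A$ occur as $\theta$ varies.

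Fix $A$, and stop the sequence if a component exceeds $\kappa$ points. Before stopping, each ball has $O(1)$ earlier points or net points nearby, and $\int_{\Sigma\cap B(z,s)}|x-z|^{-1}dx\le Cs^{m-1}$. So $\mathbf 1_A(z_j)\delta_j^{-1}$ has conditional mean at most $C$.

Apply (4) to $\mathbf 1_A(z_j)\min(1,(B\delta_j)^{-1})$, and take a union bound over $A$. This bounds the sum in (5) by $C(M+B\log n)\le s^{-m}$.

**Step 2: a uniform bound on $V$.** Write $\phi_\theta=g_\theta+r_\theta$ as in Lemma 1(ii). We move smooth bumps from $r_\theta$ to $g_\theta$ until the remainder vanishes on $Z$. A bump of radius $\delta/2$ and height $O(\delta)$ has Lipschitz constant $O(1)$ and squared $H_\Sigma$ norm $O(\delta^{-1})$.

First cancel the remainder on $Z_0$ with bumps of radius $s/2$. Then perform $\kappa$ rounds. In round $l$, cancel it at the $l$th point $z_j$ of every component, in order of index, with a bump of radius $\delta_j/2$. This preserves all zeros created earlier.

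The required height is $O(\delta_j)$. If $\delta_j=s$, this follows from the sup bound on the remainder. Otherwise it follows from the Lipschitz bound and the earlier zero at distance $\delta_j$. The bumps of one round have disjoint supports. So after each round the remainder is still $O(s)$, is $O(1)$-Lipschitz, and is supported within $O(s)$ of $K_\theta$.

For disjointly supported functions, the squared Sobolev norm of the sum is at most a constant times the sum of the squared norms. By (1) and (5), we obtain $\tilde g_\theta$ with $\tilde g_\theta=\phi_\theta$ on $Z$ and $\|\tilde g_\theta\|_{H_\Sigma}^2\le Cs^{-m}$.

Write $\tilde g_\theta=Tb_\theta$ using Lemma 1(i). For $v=\sum_zc_zu_z$ we have $v(\theta)=\sum_zc_z\tilde g_\theta(z)=\int b_\theta v\,d\tau$. Hence

$$\|v\|_\infty^2\le\Lambda\|v\|_{L^2(\tau)}^2\quad(v\in V),\qquad \Lambda=Cs^{-m}=\frac{Cn}{\log^2n}. \tag{6}$$

In particular, $\dim V\le\Lambda$.

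**Step 3: the network.** Condition on $Z$. Split the neurons into two halves with empirical measures $\tau_1$ and $\tau_2$. By (6) and the matrix Chernoff inequality (Tropp, 2012), with probability at least $1-\Lambda e^{-cn/\Lambda}$,

$$\|v\|_{L^2(\tau)}^2\le2\|v\|_{L^2(\tau_2)}^2\qquad(v\in V).$$

Let $\Pi$ be the least-squares projection onto $V$ for $\tau_2$. Then $\|\Pi u\|_{L^2(\tau)}\le\sqrt2\|u\|_{L^2(\tau_2)}$. Write $f=Tb$ on $\mathcal X$ with $b$ bounded, and define

$$F(x)=\int b\,u_x\,d\tau_1+\int b\,\Pi u_x\,d(\tau-\tau_1). \tag{7}$$

This is a fixed linear combination of the values $u_x(\theta_i)$, so $F\in\mathcal F_n$. Moreover,

$$F(x)-f(x)=\int b\,(u_x-\Pi u_x)\,d(\tau_1-\tau). \tag{8}$$

Thus $F=f=0$ on $Z$.

**Step 4: the slope.** The functional $v\mapsto\int bv\,d(\tau-\tau_1)$ on $V$ has expected squared norm at most $C\dim V/n\to0$. So w.h.p. the coefficients of the second term in (7) have $\ell^1$ norm $o(1)$.

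The first term has gradient $\int b(\theta)\,\theta\,\mathbf 1\{\theta\cdot x>0\}\,d\tau_1$. This converges uniformly to $\nabla Tb$, by the uniform law of large numbers for half-spaces. Hence $F-Tb$ is $o(1)$-Lipschitz on $\mathbb R^D$, and it vanishes at the origin. Taking $t_0$ small enough that $\partial_tf\ge c$ on the tube, we obtain part (ii).

**Step 5: the size on $\Sigma$.** Fix $x\in\Sigma$. Choose $m+1$ points of $Z_0$ within distance $Cs$ whose projections to the tangent plane form a well-conditioned simplex. They lie within $O(s^2)$ of that plane. Thus $x=\sum_zc_zz+O(s^2)$ with $\sum_z|c_z|\le C$. The function $u=u_x-\sum_zc_zu_z$ satisfies

$$|u(\theta)|\le Cs\,\mathbf 1\{|\theta\cdot x|\le Cs\}+Cs^2 .$$

By (4) and a net, w.h.p. these slabs have $\tau_2$-measure $O(s)$ for all $x$. So $u$ has norm $O(s^{3/2})$ in both $L^2(\tau)$ and $L^2(\tau_2)$.

Now $u_x-\Pi u_x=u-\Pi u$. This function has $L^2(\tau)$ norm $O(s^{3/2})$ and, by (6), sup norm $O(\sqrt\Lambda\,s^{3/2})$. Condition on the second half of the neurons and apply Bernstein's inequality to (8). Outside an event of probability $n^{-C'}$, with $C'$ as large as we wish,

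$$|F(x)|\le Cs^{3/2}\sqrt{\log n/n}\le Cn^{-\alpha}\log^2n .$$

A union bound over an $n^{-2}$-net of $\Sigma$, together with the Lipschitz bound of Step 4, proves part (i). ∎

## B Proof of Lemma 3

Let $s=(n\log^5n)^{-1/m}$. The movements allowed in $\mathcal F_n^+$ are $o(s)$.

**Step 1: filtered neurons.** Fix finitely many smooth charts $\gamma:[-2,2]^m\to\Sigma$ such that the images of $(-\frac12,\frac12)^m$ cover $\Sigma$. Let $\Omega$ consist of one copy of $[-1,1]^m$, with Lebesgue measure, for each chart and each coordinate direction.

For a function $u$ on $\Sigma$, let $\Delta u(\omega)$ be the forward difference of $u\circ\gamma$ of order $m+3$ and step $s$ in that direction. The standard bounds for differences are

$$\|\Delta u\|_{L^1(\Omega)}\le C\|u\|_{L^1(\Sigma)},\qquad \|\Delta u\|_{L^2(\Omega)}\le Cs^{(m+3)/2}\|u\|_{H_\Sigma}. \tag{9}$$

Define

$$\psi_\theta=s^{-1}\Delta\phi_\theta,\qquad G(\theta,w)=s^{-1}\int_\Omega\psi_\theta\psi_w .$$

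These are Lipschitz in all their arguments, with constants polynomial in $n$. Let $S_\theta$ be the $Cs$-neighborhood of $K_\theta$ in $\Sigma$. It has volume $O(s)$ and lies in $\{|\theta\cdot x|\le Cs\}$. Away from it the difference acts on a smooth function, so

$$|\psi_\theta(\omega)|\le C\,\mathbf 1\{\gamma(\omega)\in S_\theta\}+Cs^2. \tag{10}$$

In particular, $\|\psi_\theta\|_1$, $\|\psi_\theta\|_2^2$ and $\int\psi_\theta(\omega)^2d\tau(\theta)$ are all $O(s)$.

By (9) and Lemma 1(i), $\|\int b\,\psi_\theta\,d\tau\|_2\le Cs^{(m+1)/2}\|b\|_2$. Duality gives, for $v\in L^2(\Omega)$ and $w\in\mathbb S$,

$$\int\langle v,\psi_\theta\rangle^2d\tau\le Cs^{m+1}\|v\|_2^2,\qquad\int G(\theta,w)^2d\tau(\theta)\le Cs^m. \tag{11}$$

Next we bound the diagonal from below. By the crossing assumption and compactness of $\mathbb S$, each $\theta$ has a chart, a direction and a box with sides at least $c$ with the following property. On every line of the box in that direction, $\theta\cdot\gamma$ has slope at least $c$ in absolute value and has a zero in the middle half.

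Suppose $\omega$ lies between $s/2$ and $s$ before this zero. Only the first node of the difference then lies on that side of the zero. Hence $|\Delta\phi_\theta(\omega)|=|\theta\cdot\gamma(\omega)|+O(s^{m+3})\ge cs$. Such $\omega$ have measure at least $cs$, so $G(\theta,\theta)\ge2c_0$ for a constant $c_0>0$.

Also $|G(\theta,w)-G(\theta,\theta)|\le C|w-\theta|/s$. For all allowed weights, therefore,

$$G(\theta_i,w_i)\ge c_0. \tag{12}$$

**Step 2: different neurons are nearly orthogonal.** We show that w.h.p., for all $\omega$, all $j$ and all allowed $w_j$,

$$\sum_i\psi_{\theta_i}(\omega)^2\le Cns,\qquad \sum_{i\ne j}G(\theta_i,w_j)^2\le\eta:=C(\log n)^{-5}. \tag{13}$$

The first bound follows from (10), (4) and a net.

For the second, let $\lambda=(\log n)^{-3}$, fix $i\ne j$, and condition on $\theta_i$. Let $\nu$ be $s^{-1}$ times volume on $S_{\theta_i}$. Its mass is $O(1)$. By (1) and $m\ge2$, we have $\nu(B(x,r))\le Cr$ for $r\ge s$. Put $A=\{x:|\theta_j\cdot x|\le Cs\}$. By (10), every allowed $w_j$ satisfies

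$$|G(\theta_i,w_j)|\le C\nu(A)+Cs .$$

Let $q=2m+1$. If $\nu(A)\ge c\lambda$, then choosing points one at a time shows that the $c'\lambda$-separated $q$-tuples in $A$ have $\nu^{\otimes q}$-measure at least $(c\lambda/2)^q$.

By general position, the Gram determinant on the compact semi-algebraic set $\Sigma^q$ vanishes only where two points coincide. The Łojasiewicz inequality therefore bounds it below by a constant times a power of the smallest distance between the points. So a given separated tuple lies in $A$ with probability at most $C\lambda^{-C}s^q$. To see this, write $\theta_j$ as a normalized Gaussian vector and bound the joint density of its $q$ inner products.

Markov's inequality gives $\mathbb P(\nu(A)\ge c\lambda)\le C\lambda^{-C}s^{2m+1}=o(n^{-2})$. Hence w.h.p. $|G(\theta_i,w_j)|\le\lambda$ for all $i\ne j$ and all allowed $w_j$. Finally, (11), (4) and a net give, w.h.p. for every $w$,

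$$\sum_i\min\big(G(\theta_i,w)^2,\lambda^2\big)\le C(ns^m+\lambda^2\log n).$$

This proves (13).

**Step 3: short descriptions cannot single out many neurons.** Let $\mathcal U_k$ be the deterministic class of functions

$$U(\theta)=\sum_{l=1}^kc_l\,\psi_\theta(\omega_l)+\sum_{l=1}^kc_l'\,G(\theta,v_l),\qquad \omega_l\in\Omega,\quad v_l\in\mathbb S,\quad |c_l|,|c_l'|\le n .$$

For $k\le n$, this class has a $c_0/8$-net of size $n^{Ck}$ in the sup norm. Apply (4) to the sets $\{|U'|\ge3c_0/8\}$ for $U'$ in the net. W.h.p., for all $1\le k\le n$ and all $U\in\mathcal U_k$,

$$\#\{i:|U(\theta_i)|\ge c_0/2\}\le2n\,\tau(|U|\ge c_0/4)+Ck\log n. \tag{14}$$

**Step 4: proof of (i).** Fix neurons satisfying (13) and (14). Let $F=\sum_j a_j\phi_{w_j}\in\mathcal F_n^+$, and put $e=s^{-2}\Delta F$. For every $\theta$,

$$\langle e,\psi_\theta\rangle=\sum_ja_jG(\theta,w_j). \tag{15}$$

Set $Q=ns\|e\|_1^2+\eta\|a\|_1^2$ and $I=\{i:|a_i|\ge1\}$. We claim that

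$$|I|\le C\sqrt Q\,\log n. \tag{16}$$

We may assume that $I$ contains some index $i$. Then (12), (13) and (15) give

$$c_0\le C\|e\|_1+\sqrt\eta\,\|a\|_1\le C\sqrt Q .$$

So $k=\lceil\sqrt Q\rceil$ is at most $C\sqrt Q$. If $k>n$, the claim is trivial.

Otherwise, draw $\omega_1,\dots,\omega_k$ with density $|e|/\|e\|_1$ and indices $j_1,\dots,j_k$ with probabilities $|a_j|/\|a\|_1$, all independently. Define

$$U(\theta)=\frac{\|e\|_1}k\sum_l\operatorname{sign}(e(\omega_l))\,\psi_\theta(\omega_l)-\frac{\|a\|_1}k\sum_l\operatorname{sign}(a_{j_l})\,G(\theta,w_{j_l}),$$

omitting the first sum if $e=0$. Then $U\in\mathcal U_k$. By (15), $U(\theta)$ has mean zero for every $\theta$, so

$$\mathbb E\,U(\theta)^2\le\frac{\|e\|_1}k\int|e|\,\psi_\theta^2+\frac{\|a\|_1}k\sum_j|a_j|\,G(\theta,w_j)^2. \tag{17}$$

Integrating and using (10) and (11) gives $n\,\mathbb E\|U\|_{L^2(\tau)}^2\le CQ/k$. Thus $U$ is small at a typical $\theta$.

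We now show that $U$ is large at most of the neurons in $I$. Let $U_i$ be $U(\theta_i)$ with the terms having $j_l=i$ deleted. By (15),

$$\mathbb E\,U_i=a_iG(\theta_i,w_i).$$

Its variance obeys (17) at $\theta=\theta_i$ without the term $j=i$. Summing over $i$ and using (13) gives $\sum_i\operatorname{Var}U_i\le CQ/k$. Fix an outcome for which

$$n\|U\|_{L^2(\tau)}^2+\sum_i(U_i-\mathbb E\,U_i)^2\le CQ/k .$$

At most $k$ indices were drawn, and $U(\theta_i)=U_i$ for all others. By (12), $|U(\theta_i)|\ge c_0/2$ for all but $k+CQ/k$ indices of $I$. Now (14) and Chebyshev's inequality give $|I|\le C(Q/k+k\log n)$, which is (16).

Apply (16) to every multiple of $F$. It shows that the $j$th largest $|a_i|$ is at most $C\sqrt Q\log n/j$. Summing over $j$,

$$\|a\|_1\le C\log^2n\,\big(\sqrt{ns}\,\|e\|_1+\sqrt\eta\,\|a\|_1\big).$$

The last term can be absorbed, since $\sqrt\eta\log^2n\to0$. By (9),

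$$\|a\|_1\le Cn^{1/2}s^{-3/2}\log^2n\,\|F\|_{L^1(\Sigma)} .$$

Substituting the value of $s$ proves (i).

**Step 5: proof of (ii).** Let $\mathbf G=(G(\theta_i,\theta_j))_{i,j}$, and let $\mathbf G^\circ$ be its off-diagonal part. Applying (2) to $s^{-1/2}\psi_{\theta_i}$ gives $\mathbb E\|\mathbf G\|\le C\log n$.

For a uniformly random set $J$ of indices, $\mathbf G^\circ=4\,\mathbb E_J\mathbf G_{J,J^c}$, where the block is padded with zeros. Given the neurons in $J^c$, the rows of this block are i.i.d. By (11), their second-moment matrix has norm at most $Cs^m\|\mathbf G_{J^c,J^c}\|$.

Replace by zero any row whose squared norm exceeds $\eta$. This changes nothing on the event (13). By (2), the modified block has expected squared norm at most $C(ns^m+\eta)\log n\to0$. Thus $\|\mathbf G^\circ\|=o(1)$ w.h.p., and the spectrum of $\mathbf G$ lies in $[c_0,C]$.

Let $F\in\mathcal F_n$, define $e$ as before, and put $u(\theta)=\langle e,\psi_\theta\rangle$. We have $\|e\|_2^2=s^{-1}a^\top\mathbf Ga$. So (15) and (11) give

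$$\sum_iu(\theta_i)^2=\|\mathbf Ga\|_2^2\ge c\|a\|_2^2,\qquad n\|u\|_{L^2(\tau)}^2\le C\eta\|a\|_2^2 .$$

We claim that

$$\#\{i:|u(\theta_i)|\ge c_0\}\le C\big(\eta\|a\|_2^2+\|e\|_1^2\log^2n\big). \tag{18}$$

If the count is nonzero, then $\|e\|_1\ge c$. Take $k=\lceil C\|e\|_1^2\log n\rceil$, which we may assume is at most $n$. Let $U$ consist of only the first sampled sum in Step 4, so that its mean is $u$. Hoeffding's inequality and a net give an outcome with $\|U-u\|_\infty\le c_0/8$. Then (14) and Chebyshev's inequality for $u$ prove (18).

Apply (18) to every multiple of $F$, and sum over the ordered values of $u(\theta_i)^2$. This gives

$$c\|a\|_2^2\le C\log n\,\big(\eta\|a\|_2^2+\|e\|_1^2\log^2n\big).$$

Absorb the first term and use (9). We obtain $\|a\|_2\le Cs^{-2}(\log n)^{3/2}\|F\|_{L^1(\Sigma)}$, which proves (ii). ∎
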